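# A Breadth-First Proof of the Caprara–Salazar-González Bandwidth Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enumerative algorithms for the bandwidth of a connected graph with $n$ nodes and $m$ edges need lower bounds for layouts whose first and last nodes are fixed. Caprara and Salazar-González gave two such bounds, from a distance relaxation and from a stronger bilevel relaxation. Both can be found in $O(m\log n)$ time if one end of the layout is fixed, and in $O(m\log n+n\log^2 n)$ time if both ends are. We give a simpler proof of this result, based on the order in which nodes enter a breadth-first queue. Once the edges between fixed nodes are respected, this order shows that one distance constraint per node and per fixed end implies all the others. The comparison of the two relaxations follows at once. Under the same condition, if only one end is fixed, the queue order is itself optimal for the distance relaxation, which is thus solved in $O(m)$ time. The lower level of the bilevel relaxation is solved by an explicit formula.

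**Key words:** bandwidth, lower bound, partial layout, breadth-first search, bilevel relaxation.

## 1 Introduction

In the *bandwidth* problem, the nodes of a graph are to be placed at the points $1,\dots,n$ so that the longest edge is as short as possible. The problem comes from the reordering of sparse symmetric matrices, where the classical heuristic of Cuthill and McKee [3] numbers the nodes by breadth-first search. Exact algorithms such as [4, 2] fix nodes at the ends of the layout one at a time, and depend on good lower bounds for the completions of a partial layout.

Caprara and Salazar-González [2] obtain such bounds from two integer linear programs (ILPs), which we call the *distance* and the *bilevel* relaxation. Their main theorem is spread over Propositions 11–15 of [2]. It says that the bilevel relaxation is a valid bound and that, with the left end fixed, it is at least as strong as the distance relaxation. It also says that both are solvable in $O(m\log n)$ time with one end fixed, and in $O(m\log n+n\log^2n)$ time with both ends fixed. The relaxations extend a bound $\gamma(G)$ on the bandwidth itself, treated in their Proposition 6.

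These bounds have remained in use. Martí, Campos and Piñana [7] give a further branch-and-bound algorithm and new expressions for known lower bounds. Benadè and Hooker [1] use the bilevel relaxation in their branching dual, and Varona [8] uses $\gamma(G)$ in a recognition algorithm for large bandwidth. Both refer to [2] for the properties they need, and we know of no other proof of the whole theorem. In [2], the relaxations are compared by an induction for the nearest fixed nodes, followed by two cases according to where a shortest path meets the fixed set. The algorithm for the distance relaxation rests on a separate recursion, and $\gamma(G)$ has an argument of its own.

In this work, we replace these three arguments by one observation: the deadlines passed down a breadth-first forest are already sorted in the queue. With one end fixed, and the trivial bound from edges between fixed nodes included, this also removes sorting and binary search from the solution of the distance relaxation. We then solve the lower level ILP by the pigeonhole principle. The main theorem appears as Propositions 2 and 4, and the result on $\gamma(G)$ as Corollary 2. No result of [2] is assumed.

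Several ingredients are borrowed. Our Corollary 1 extends Propositions 9 and 10 of [2], where breadth-first orders solve two weaker relaxations. We have not compared its formula with the expressions in [7], and claim no priority for it. Our lower level formula is a closed form of the greedy procedure in [2], with a small correction explained in Section 3.4. For the outer level we keep the method of [2], namely binary search and the earliest-deadline rule, which goes back at least to Glover [6].

### Basic definitions and notation

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ nodes and $m$ edges. We write $d(u,v)$ for distance and set $N_h(u):=\{v:d(u,v)\le h\}$. A *layout* is a bijection $\tau:V\to\{1,\dots,n\}$, and its *bandwidth* is $\max\{|\tau_u-\tau_v|:(u,v)\in E\}$. The least bandwidth of a layout is $\phi(G)$.

A *partial layout* fixes the nodes of $L=\{u_1,\dots,u_k\}$ in positions $1,\dots,k$, and those of a disjoint set $R$ in the last $|R|$ positions. The nodes in $F:=V\setminus(L\cup R)$ are *free*. We assume that $L$ and $F$ are nonempty, whereas $R$ may be empty. An *extension* is a layout that agrees with the partial layout, and $\phi^*$ is the least bandwidth of an extension. The *trivial bound* $\phi_0\le\phi^*$ is the largest value of $|\tau_u-\tau_v|$ over edges with both ends fixed, or $0$ if there is no such edge. The variable $\phi$ ranges over the positive integers.

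If $R\ne\emptyset$, every definition and statement has a *mirror image*, obtained by reversing the positions and exchanging $L$ and $R$.

## 2 The Distance Relaxation

In this section we reduce the distance relaxation to one constraint per node and per fixed end, and then solve it explicitly for $R=\emptyset$. The relaxation is

$$
\begin{aligned}
\phi_D:=\min\ &\phi,\\
&\tau_v-\tau_u\le \phi\, d(u,v), && u\in L,\ v\in F,\\
&\tau_u-\tau_v\le \phi\, d(u,v), && u\in R,\ v\in F,\\
&\phi\ge\phi_0,\quad \tau\text{ an extension}.
\end{aligned}
\tag{1}
$$

This is program (18) of [2] if $R=\emptyset$, and program (23) otherwise, with the trivial bound written out. We call the constraints for $u\in L$ the *left constraints*.

### 2.1 One constraint per node

Run breadth-first search with initial queue $u_1,\dots,u_k$, and let $z_1,\dots,z_n$ be the nodes in the order in which they enter the queue. For $v\notin L$, let the *parent* $p(v)$ be the node being scanned when $v$ enters. Since the queue is first-in first-out,

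- $p(v)$ precedes $v$ and is the earliest neighbor of $v$;
- if $v$ precedes $w$, both outside $L$, then $p(v)$ precedes or equals $p(w)$.

Following parents from $v$ leads in $s_v:=\min_{u\in L}d(u,v)$ steps to a node of $L$, the *root* of $v$. Let $r_v$ be the position of the root, and define the *deadline*

$$\lambda_v:=r_v+\phi\, s_v. \tag{2}$$

Thus $\lambda_{u_i}=i$, and $\lambda_v=\lambda_{p(v)}+\phi$ for $v\notin L$.

**Proposition 1** *Let $\phi\ge\phi_0$. An extension $\tau$ satisfies the left constraints of (1) if and only if $\tau_v\le\lambda_v$ for all $v\in F$. In that case, $\lambda_{z_1}\le\dots\le\lambda_{z_n}$.*

**Proof.** The inequality $\tau_v\le\lambda_v$ is the left constraint for $v$ and its root, so it is necessary. Suppose that it holds for all $v\in F$.

The first $k$ deadlines are $1,\dots,k$. For $z:=z_{k+1}$ we have $\lambda_z=\tau_{p(z)}+\phi\ge\tau_z>k$, by hypothesis if $z\in F$ and by $\phi\ge\phi_0$ if $z\in R$. Any two consecutive nodes outside $L$ inherit the order of their deadlines from their parents. By induction, the deadlines are nondecreasing along the queue.

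It follows that $\lambda_v\le\lambda_w+\phi$ for all adjacent $v,w$. Indeed, if $v\notin L$, then $p(v)$ comes no later than $w$. If $v\in L$, then either $w$ comes after $v$, or $w\in L$ and $\phi\ge\phi_0$ applies. Summing along a shortest path from $u\in L$ to $v\in F$ gives $\tau_v\le\lambda_v\le\tau_u+\phi\,d(u,v)$. □

### 2.2 Layouts fixed on the left

**Corollary 1** *If $R=\emptyset$, the layout $z_1,\dots,z_n$ is optimal for (1). Hence (1) is solved in $O(m)$ time, and*

$$\phi_D=\max\left\{\phi_0,\ \max_{i>k}\left\lceil\frac{i-r_{z_i}}{s_{z_i}}\right\rceil\right\}. \tag{3}$$

**Proof.** If $(\phi,\tau)$ is feasible, Proposition 1 shows that $\tau$ places $z_1,\dots,z_i$ in positions at most $\lambda_{z_i}$. Therefore $i\le\lambda_{z_i}$ for all $i$. By the same proposition, these inequalities say that the queue order is feasible for $\phi$. Solving them for $\phi$ gives (3). □

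As an example, let $H$ be the graph on nodes $1,\dots,9$ with edges

$$(1,2),\ (2,3),\ (3,4),\ (3,5),\ (3,6),\ (4,7),\ (5,7),\ (6,7),\ (7,8),\ (7,9),$$

and take $L=\{1\}$, $R=\emptyset$. The natural order is a queue order and has bandwidth $3$. The values of $s$ on nodes $2,\dots,9$ are $1,2,3,3,3,4,5,5$, so $\phi_D=2$.

The case $k=1$ yields the bound introduced in [2],

$$\gamma(G):=\min_{u\in V}\ \max_{h\ge1}\left\lceil\frac{|N_h(u)|-1}{h}\right\rceil. \tag{4}$$

**Corollary 2** *The value $\gamma(G)$ is at most $\phi(G)$ and is found in $O(nm)$ time.*

**Proof.** Take $L=\{u\}$ and $R=\emptyset$. The last node at distance $h$ from $u$ has index $|N_h(u)|$ in the queue, so (3) is the inner maximum in (4), and $n$ searches suffice. If $u$ is the first node of an optimal layout, that layout satisfies (1) with $\phi=\phi(G)$, by the triangle inequality. □

## 3 The Bilevel Relaxation

The deadline $\lambda_v$ takes account of one neighbor of $v$. The bilevel relaxation uses the whole set

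$$P(v):=\{w:(w,v)\in E,\ s_w=s_v-1\},$$

which contains $p(v)$, and requires distinct positions for its nodes. For a fixed node $w$, let $\ell_w$ and $f_w$ both be its position. For $v\in F$, in order of increasing $s_v$, define $\ell_v$ by the *lower level* ILP

$$
\begin{aligned}
\ell_v:=\max\ &\pi_v,\\
&\pi_v-\phi\le\pi_w\le\ell_w,\qquad w\in P(v),\\
&\pi:P(v)\cup\{v\}\to\{1,\dots,n\}\text{ injective}.
\end{aligned}
\tag{5}
$$

Define $f_v$ by the mirror image of (5), or by $f_v:=1$ if $R=\emptyset$. The relaxation is

$$
\begin{aligned}
\phi_B:=\min\ &\phi,\\
&f_v\le\tau_v\le\ell_v,\qquad v\in F,\\
&\phi\ge\phi_0,\quad\tau\text{ an extension}.
\end{aligned}
\tag{6}
$$

A constraint counts as violated if its lower level ILP is infeasible. The *left constraints* are now $\tau_v\le\ell_v$.

For $R=\emptyset$, this is exactly program (25) of [2]. Otherwise it is their program (29), up to two conventions. First, (29) omits the edges between $L$ and $R$ from the trivial bound; Proposition 4 allows for this. Second, (29) does not specify $\ell$ on $R$ or $f$ on $L$. If the vacuous values $n$ and $1$ are used there, our proofs of $\phi_B\le\phi^*$ and of Propositions 3 and 4 are unchanged.

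### 3.1 Comparing the bounds

**Proposition 2** *For every partial layout, $\phi_D\le\phi_B\le\phi^*$.*

**Proof.** Let $\tau$ be an extension of bandwidth at most $\phi$. By induction on $s_v$, its restriction to $P(v)\cup\{v\}$ is feasible for (5), so $\tau_v\le\ell_v$. With the mirror image, this shows that $(\phi,\tau)$ is feasible for (6). Hence $\phi_B\le\phi^*$.

Now let $(\phi,\tau)$ be any feasible solution of (6). For $v\in F$, the constraint of (5) for $w=p(v)$ gives

$$\ell_v\le\ell_{p(v)}+\phi. \tag{7}$$

This also holds for $v\in R$, since $\ell_v=\tau_v\le\tau_{p(v)}+\phi\le\ell_{p(v)}+\phi$. Here the first inequality comes from $\phi\ge\phi_0$ if $p(v)$ is fixed, and from $\tau_{p(v)}\ge f_{p(v)}\ge f_v-\phi$ if it is free.

The deadlines $\lambda$ satisfy (7) with equality and agree with $\ell$ on $L$. Hence $\tau\le\ell\le\lambda$. By Proposition 1 and its mirror image, $(\phi,\tau)$ is feasible for (1). □

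### 3.2 Solving the lower level

Let $g_1>g_2>\cdots$ be the nonzero integers not exceeding $\phi$, namely $\phi,\dots,1,-1,-2,\dots$. Set $x_w:=\ell_w$ for fixed nodes. For $v\in F$, in order of increasing $s_v$, write $P(v)=\{w_1,\dots,w_t\}$ with $x_{w_1}\le\dots\le x_{w_t}$, and set

$$x_v:=\min\Big\{n,\ \min_{1\le j\le t}\,(x_{w_j}+g_j)\Big\}. \tag{8}$$

**Proposition 3** *For every $\phi$, an extension $\tau$ satisfies the left constraints of (6) if and only if $\tau_v\le x_v$ for all $v\in F$. The vector $x$ is found in $O(m)$ time.*

**Proof.** Let $v\in F$, and suppose that $\tau_w\le\ell_w=x_w$ for all $w\in P(v)$. We show that every solution of (5) has $\pi_v\le x_v$, and that $x_v$ is attained if $\tau_v\le x_v$. Either of the inequalities $\tau_v\le\ell_v$ and $\tau_v\le x_v$ then gives $\tau_v\le\ell_v=x_v$, so the equivalence follows by induction on $s_v$.

In a solution of (5), the differences $\pi_v-\pi_{w_1},\dots,\pi_v-\pi_{w_j}$ are $j$ distinct nonzero integers not exceeding $\phi$. One of them is at most $g_j$, so $\pi_v\le x_{w_j}+g_j$. Hence $\pi_v\le x_v$.

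Suppose that $\tau_v\le x_v$. If $x_v>\phi$, take $\pi_v:=x_v$ and $\pi_{w_j}:=x_v-g_j$. These values are distinct, and $1\le x_v-\phi\le\pi_{w_j}\le x_{w_j}\le n$. If $x_v\le\phi$, obtain $\pi$ from $\tau$ by exchanging $v$ with the node in position $x_v$. No node other than $v$ moves right, and the constraints $\pi_v-\phi\le\pi_w$ are vacuous. In both cases $\pi$ is feasible for (5).

Finally, $g_j\ge\phi-t$, so a term of (8) with $x_{w_j}\ge x_{w_1}+t$ is no smaller than the first term and can be dropped. The remaining values lie among $t$ consecutive integers and are bucket sorted in $O(t)$ time. The sum of $t$ over all free nodes is at most $m$. □

For the graph $H$ and $\phi=2$, the values of $x$ on nodes $1,\dots,9$ are $1,3,5,7,7,7,6,8,8$. No node can take position $9$, so $\phi_B=3>\phi_D$.

### 3.3 Solving the outer level

**Proposition 4** *Relaxations (1) and (6) are solvable in $O(m\log n)$ time if $R=\emptyset$, and in $O(m\log n+n\log^2n)$ time in general. The same holds if the constraint $\phi\ge\phi_0$ is omitted or $\phi_0$ is replaced by a smaller integer.*

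**Proof.** Fix $\phi\ge\phi_0$. By Propositions 1 and 3 and their mirror images, either relaxation asks for an extension that places each free node $v$ in an interval $[a_v,b_v]\subseteq[1,n]$. These intervals are found in $O(m)$ time, and we reject $\phi$ if one is empty. By (2) and (8) they can only grow with $\phi$, and $\phi=n-1$ is feasible. Binary search therefore needs $O(\log n)$ tests.

For each test, fill the free positions from left to right. Give position $i$ to an unplaced node $v$ with $a_v\le i$ and, subject to this, with $b_v$ least. Suppose that a feasible $\tau$ agrees with this rule before position $i$ and puts $w$ there. Then $w$ is eligible, so the rule picks some $v$ with

$$\max\{a_v,a_w\}\le i\le\tau_v\le b_v\le b_w.$$

Exchanging $v$ and $w$ keeps $\tau$ feasible. Thus the rule finds a feasible extension whenever there is one. It takes $O(n\log n)$ time with a heap. If $R=\emptyset$, it only sorts the nodes by $b_v$, which takes $O(n)$ time with buckets.

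The trivial bound was needed only to apply Proposition 1. Without it, the right endpoints for (1) are $b_v=\min\{n,\min_{u\in L}(\tau_u+\phi\,d(u,v))\}$, which also grow with $\phi$, and the left endpoints are their mirror images. These are shortest path lengths capped at $n$, found by Dial's bucket method [5] as follows. Label each node of $L$ with its position and every other node with $n$. For $i=1,\dots,n$, let each node with label $i$ reduce to $i+\phi$ the labels of its neighbors that exceed this value. Each node is scanned once, so the time is again $O(m)$. □

This completes the proof of the main theorem.

### 3.4 The original procedure

The greedy procedure in the proof of Proposition 14 of [2] treats $R=\emptyset$. Written in closed form, it computes $y_{u_i}:=i$ and

$$y_v:=\min_{1\le j\le t}\,(y_{w_j}+\phi+1-j),\qquad v\in F, \tag{9}$$

where $P(v)$ is now sorted by increasing $y$. Compared with (8), this drops the cap at $n$ and admits the difference $0$, so that $v$ may share a position with a node of $P(v)$. The difference can matter. For the graph $H$ and $\phi=2$, the values of $y$ are $1,3,5,7,7,7,7,9,9$, and the natural order is accepted although $\phi_B=3$.

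Thus the procedure does not always return the optimum of the bilevel program as printed. Its value nevertheless has the properties claimed for it in [2]. Let $\phi'$ be the least $\phi\ge\phi_0$ for which some extension satisfies $\tau\le y$.

**Proposition 5** *If $R=\emptyset$, then $\phi_D\le\phi'\le\phi_B$, and $\phi'$ is found in $O(m+n\log n)$ time.*

**Proof.** We have $g_j\le\phi+1-j$ and $y_v\le y_{p(v)}+\phi$, so $x\le y\le\lambda$ by induction on $s_v$. Propositions 1 and 3 give the two inequalities. All nodes of $P(v)$ have the same value of $s$, so by (9) and induction $y_v-\phi s_v$ does not depend on $\phi$. These offsets are computed once, in $O(m)$ time, as in Proposition 3. Each step of the binary search then takes $O(n)$ time. □

## 4 Conclusions

The bound $\gamma(G)$, the solution of the distance relaxation with the trivial bound included, and its comparison with the bilevel relaxation all follow from the order of one breadth-first queue. The lower level needs only the further fact that distinct positions give distinct nonzero differences. The graph $H$ shows that the bilevel deadlines need not be sorted along the queue, and we leave open whether the bilevel relaxation with one end fixed can also be solved in linear time.
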